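# A Short Proof of the Greedy Selection Theorem for Minimal Test Collections

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The difference in average precision between two rankings for a topic is, up to normalization, a quadratic form in the relevance judgments. Carterette, Allan, and Sitaraman showed that when documents are relevant independently with a common probability, a greedy algorithm finds the $k$ documents on which this form has the greatest expected value. Their proof depends on enumerating the ways that two and three documents can be placed in the rankings. We replace both enumerations with one identity for a pair of documents. The identity shows that the greedy weight of a document is monotone in two numbers, and a single exchange then gives the theorem for every $k$, every value of the common probability, and every way of breaking ties.

**Categories and Subject Descriptors:** H.3.4 Systems and Software: Performance Evaluation

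**General Terms:** Algorithms, Theory

**Keywords:** average precision, test collections, greedy algorithms, exchange arguments

## 1. INTRODUCTION

Comparing two retrieval systems takes relevance judgments, and each judgment costs an assessor's time. An experimenter who can afford only $k$ of them must decide which documents to look at.

For average precision the decision is complicated by interactions. A relevant document raises the precision at every rank below it, so its value depends on which other documents are chosen. There is no obvious reason why taking the best document at each step should lead to the best set.

Carterette, Allan, and Sitaraman [3, Theorem 1] showed that it does in the following setting. Two systems rank documents for one topic, each document is relevant independently with the same probability $p$, and the set is chosen before any judgment is seen. The objective is the set's expected contribution to the unnormalized difference in average precision.

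In this work we give a simpler proof of that theorem. We describe a document by its reciprocal rank in the first system and by the difference between its two reciprocal ranks. In these coordinates, the comparison of weights that previously needed a case analysis can be read from a formula. Section 3 explains the idea. The appendix contains the whole proof, which uses no outside results.

## 2. PREVIOUS WORK

Carterette and Allan proposed selecting documents incrementally to tell two systems apart [2]. With Sitaraman, they wrote the difference in average precision as a quadratic form and obtained the theorem considered here [3]. The resulting method was later used in the TREC Million Query Track [4]. It is also developed in Carterette's dissertation [1], which we have not been able to consult. The proof in [3] is the only earlier one known to us.

That proof rests on two lemmas. The first places the coefficient of a pair of documents between their two diagonal coefficients. The second says that the coefficient of an earlier selection with a later one is at least the later one's diagonal coefficient. Both inequalities, and the idea of comparing two coefficients by way of a diagonal one, are due to [3]. We derive what we need of them from our identity.

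Exchanging an element of an optimal solution for the next greedy choice is a standard technique, familiar from minimum spanning trees [6]. Showing first that the greedy choices respect a dominance order is also folklore; we recall it from solutions to the Codeforces problem 573E, "Bear and Bowling". Dress and Terhalle studied general conditions for greedy optimization of set functions [5], which we do not use. Our contribution is the choice of coordinates and the identity that makes the weights monotone in them.

## 3. INTUITION AND THEORY

Number the documents $1,\dots,n$. Let $a_i$ and $b_i$ be the reciprocal ranks of document $i$ in the two systems, with value 0 where it is not retrieved. Let $x_i\in\{0,1\}$ indicate its relevance, and let $R$ be the set of relevant documents.

In the sum of precisions that defines average precision, each relevant document contributes its own reciprocal rank. Each pair of relevant documents also contributes the reciprocal rank of its lower member. Therefore

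$$
|R|\,\Delta AP=\sum_{i\le j}c_{ij}x_ix_j,
\qquad
c_{ij}=\min(a_i,a_j)-\min(b_i,b_j). \tag{1}
$$

Note that $c_{ij}=c_{ji}$. We write $d_i=c_{ii}=a_i-b_i$.

### 3.1 The Greedy Algorithm

Suppose the $x_i$ are independent and $P(x_i=1)=p$ for all $i$. The expected weight of a set $S$ is

$$
W(S)=E\Big[\sum_{\substack{i,j\in S\\ i\le j}}c_{ij}x_ix_j\Big]
=p\sum_{i\in S}d_i+p^2\sum_{\substack{i,j\in S\\ i<j}}c_{ij}. \tag{2}
$$

Adding a document $j\notin S$ changes this by

$$
w_j=p\,d_j+p^2\sum_{i\in S}c_{ij}. \tag{3}
$$

The algorithm of [3] starts from the empty set and repeatedly adds a document with the largest $w_j$. The theorem says that after $k$ steps it has a set of size $k$ with the largest possible $W$.

For a small example, let the first system rank documents $1,\dots,5$ in that order, and let the second place them at ranks $5,2,4,3,1$. Then

$$
(d_1,\dots,d_5)=\left(\tfrac45,\ 0,\ \tfrac1{12},\ -\tfrac1{12},\ -\tfrac45\right).
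$$

For $p>0$, document 1 is selected first. The leading weights are then $w_2=\frac3{10}p^2$ and $w_3=\frac1{12}p+\frac2{15}p^2$. Document 3 comes next if $p<\frac12$, and document 2 if $p>\frac12$. So the algorithm does more than sort by $d$: a larger $a$ can make up for a smaller $d$.

### 3.2 The Weights are Monotone

The example suggests tracking $a$ and $d$ together. Say that $j$ **dominates** $i$ if

$$
a_j>a_i\quad\text{and}\quad d_j>d_i .
$$

We would like a dominating document to have the larger weight. Eq. 1 does not show this, because raising $a_j$ with $d_j$ fixed raises $b_j$ as well, and the two minima pull in opposite directions. But whenever $j$ does not dominate $i$, the coefficient can be written as

$$
c_{ij}=\max\{\,d_j,\ \min(a_i,a_j)-b_i\,\}.
$$

This expression is nondecreasing in both $a_j$ and $d_j$. If no remaining document dominates a selected one, it applies to every term of the sum in Eq. 3. The next selection is then undominated among the remaining documents, so the same reasoning applies at the following step.

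## 4. DISCUSSION

Two questions remain:

- Where does the new proof save work?
- What exactly does the theorem cover?

### 4.1 Comparing the Proofs

The first lemma of [3] is argued from four relative orderings of two documents. The second uses induction and contradiction, with an enumeration of nine cases for the position of a third document. Neither enumeration is written out there. A further induction compares the greedy set with an arbitrary set by way of an intermediate set, pairing off the terms of two sums.

Our proof has one lemma, about two documents, with two short cases. The analysis of three documents disappears, since two candidates are compared by evaluating one monotone function (Eq. 5) at two points. The final step compares two sets that differ in one document, so their terms are already paired (Eq. 6).

### 4.2 What Does the Theorem Cover?

The sum written $\sum_{i,j\in S}$ in [3] counts each unordered pair once, as in Eq. 2. This is the convention of the algorithm's weights and of the formula for expected MAP in Section 5 of that paper. The objective and the weights must agree on it. In our example with $p=\frac13$ and $k=2$, the algorithm returns $\{1,3\}$, but an objective that counted distinct pairs twice would prefer $\{1,2\}$ by $\frac1{108}$.

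For $p>0$, the proof uses only that the coefficient $p$ in Eqs. 2 and 3 is positive and the coefficient $p^2$ is nonnegative. It therefore also applies if pairs are counted twice in both equations. It does not require $a_i$ and $b_i$ to be distinct, positive, or reciprocals of integers.

Like Theorem 1 of [3], the result concerns the objective $W$ for two rankings on one topic. It makes no claim about unequal probabilities, or about the adaptive judging procedure used in the experiments of that paper.

## 5. CONCLUSION

When relevance is independent with a common positive probability, the greedy algorithm never selects a document while one that dominates it remains. One identity proves this and also supplies the inequalities for an exchange argument. The same exchange shows that every optimal set is returned under some way of breaking ties. A natural next question is which unequal probabilities of relevance allow a similar argument.

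## APPENDIX

Here we state the algorithm and theorem of [3] and give the proof. Let $a_1,\dots,a_n$ and $b_1,\dots,b_n$ be arbitrary real numbers, let $d_i=a_i-b_i$, and define $c_{ij}$ and $W$ by Eqs. 1 and 2. Recall that $j$ dominates $i$ if $a_j>a_i$ and $d_j>d_i$.

**Algorithm 1** (from [3]). Start with $S=\emptyset$. While $|S|<k$:

1. Compute $w_j=p\,d_j+p^2\sum_{i\in S}c_{ij}$ for each $j\notin S$.
2. Choose any $s\notin S$ with the largest $w_s$, and add it to $S$.

**Theorem 1.** *Let $0\le k\le n$, and let the documents be relevant independently with a common probability $p\in[0,1]$. However ties are broken, the set returned by Algorithm 1 maximizes $W$ over all sets of $k$ documents.*

We need one lemma.

**Lemma 1.** *If $j$ does not dominate $i$, then*

$$
c_{ij}=\max\{\,d_j,\ \min(a_i,a_j)-b_i\,\}, \tag{4}
$$

*and hence $d_j\le c_{ij}\le\max\{d_i,d_j\}$.*

*Proof.* Put $m=\min(a_i,a_j)$, so that $c_{ij}=\max\{m-b_j,\ m-b_i\}$ by definition. If $m=a_j$, this is Eq. 4. Otherwise $a_j>a_i$, so the hypothesis gives $d_j\le d_i$. Then $m-b_j\le d_j\le d_i=m-b_i$, and both sides of Eq. 4 equal $d_i$. The bounds follow from Eq. 4 because $m-b_i\le d_i$. ∎

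We can now prove the theorem. If an optimal set contains the selections so far but misses the next one, we make room by dropping its unselected document with the smallest $d$.

*Proof of Theorem 1.* If $p=0$, every set has weight 0, so assume $p>0$. Call a set *optimal* if it has size $k$ and maximizes $W$ among sets of that size. We show by induction on $|S|$ that

- **(A)** no document outside $S$ dominates a document in $S$, and
- **(B)** $S$ is contained in an optimal set.

Both hold for $S=\emptyset$, and (B) at $|S|=k$ is the theorem. Suppose they hold for the current set $S$, with $|S|<k$, and let $s$ be the next selection.

By (A) and Lemma 1, every $j\notin S$ has weight

$$
w_j=p\,d_j+p^2\sum_{i\in S}\max\{\,d_j,\ \min(a_i,a_j)-b_i\,\}. \tag{5}
$$

This is a single function of $(a_j,d_j)$, nondecreasing in $a_j$ and strictly increasing in $d_j$. Since $w_s$ is largest, no $j\notin S$ dominates $s$. Thus (A) holds for $S\cup\{s\}$.

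By (B), there is an optimal set $U\supseteq S$. If $s\in U$, then (B) holds for $S\cup\{s\}$. Otherwise choose $u\in U\setminus S$ with the smallest $d_u$, and let $V=U\setminus(S\cup\{u\})$. For each $v\in V$, document $u$ does not dominate $v$ because $d_u\le d_v$, and we have just seen that $v$ does not dominate $s$. Lemma 1 therefore gives

$$
c_{vu}\le d_v\le c_{sv}.
$$

Let $U'$ be $U$ with $u$ replaced by $s$. Then

$$
W(U')-W(U)=(w_s-w_u)+p^2\sum_{v\in V}(c_{sv}-c_{vu})\ \ge\ w_s-w_u\ \ge\ 0. \tag{6}
$$

So $U'$ is optimal and contains $S\cup\{s\}$, which proves (B). ∎

The last inequality also gives a converse.

**Corollary 1.** *Under the assumptions of Theorem 1, every optimal set $U$ is returned by Algorithm 1 for some way of breaking ties.*

*Proof.* If $p=0$, all weights are tied and any set can be returned. Let $p>0$, and suppose the run so far has selected a proper subset $S$ of $U$. Take $s\notin S$ of largest weight. If $s\in U$, select it. Otherwise Eq. 6 and the optimality of $U$ force $w_u=w_s$, so the algorithm may select $u\in U$ instead. After $k$ steps, $S=U$. ∎
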